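# Random sampling of signals on graphs in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a few samples determine a signal at *every* node of a graph. Puy, Tremblay, Gribonval and Vandergheynst showed that $O(K\log K)$ nodes, drawn according to the local graph coherence, preserve the Euclidean norm of $K$-bandlimited signals. We prove that, on any weighted graph with $n$ nodes, the same draw $\Omega$ satisfies with high probability
$$\|x\|_\infty\le 2\max_{i\in\Omega}|x_i|+C\,\frac{\log n}{\lambda_{K+1}}\,\|Lx\|_\infty\qquad\text{for all signals }x .$$
No geometric assumption and no spectral gap is needed. General results on sampling in the uniform norm lose a factor $\sqrt K$ or use exponentially many samples. We deduce that the samples preserve the uniform norm of $k$-bandlimited signals once $\lambda_{K+1}\ge C\lambda_k\log^2 n$, and that $O(K\log n)$ samples preserve all their $\ell^q$ norms, $2\le q\le\infty$. We also give a decoder made of low-pass filters and medians. The factor $\log n$ is optimal, and so is the exponent in $\log^2n$. On every graph, arbitrary linear measurements can improve on random node samples only by logarithmic factors.

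## 1. Introduction

A graph signal assigns a value to each node of a network: a temperature to a sensor, or a score to a user. When measurements are costly, one observes a few nodes and infers the other values from the smoothness of the signal. Each inferred value is often used on its own, to raise an alarm or to assign a label. The relevant error is then the largest error over the nodes.

Classical sampling theory controls this error. Beurling [6] proved that the supremum of a bandlimited function on $\mathbb R^d$ is comparable to its supremum on any sufficiently dense set. Marcinkiewicz–Zygmund inequalities play the same role for $L^q$ norms. Filbir and Mhaskar [7] extended them to manifolds, assuming volume bounds and Gaussian bounds on the heat kernel and its gradient.

On graphs, the theory begun by Pesenson [2] mostly concerns uniqueness and Euclidean error [3, 4, 5]. Führ and Pesenson [8] obtained sampling inequalities whose constants depend on the edge weights around a given sampling set. Puy *et al.* [1] gave a random design that works on every graph: $O(k\log k)$ nodes preserve the Euclidean norm on the span of the first $k$ Laplacian eigenvectors. Their proof applies to any $k$-dimensional subspace.

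No argument of that generality can handle the uniform norm. Some $k$-dimensional subspaces need $e^{ck}$ points to have this norm preserved up to a constant [9]. With $O(k)$ points, Krieg, Pozharska, Ullrich and Ullrich [10] obtained recovery within a factor $O(\sqrt k)$ of the best approximation, and this factor is sharp. For $2<q<\infty$, about $k^{q/2}$ points may be necessary [11].

These obstacles occur on graphs. If $\Pi$ projects orthogonally onto any subspace containing the constants, then $I-\mathbf 1\mathbf 1^\top/n+(I-\Pi)/n$ is a graph Laplacian whose first eigenvectors span that subspace. The question is thus whether moderate oversampling *in frequency* removes the obstacles on every graph.

### 1.1. Main contributions

We show that it does, with the sampling procedure of [1] unchanged.

First, we prove the inequality in the abstract (Theorem 2.2). It bounds a signal at every node by its samples and its Laplacian. The key fact is that a random walk, conditioned on both its endpoints, has at a typical intermediate time a distribution essentially dominated by the squared local coherence.

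Second, we prove a Bernstein inequality valid on all graphs (Theorem 2.3). We obtain analogues of the Beurling and Marcinkiewicz–Zygmund theorems without geometric assumptions (Theorem 2.4).

Third, we give decoders that are accurate at every node and amplify noise by at most an absolute constant (Theorems 3.1 and 3.2).

Finally, we prove lower bounds for arbitrary linear measurements and for the logarithmic factors (Theorems 4.1 and 4.2).

The closest earlier results are those of [1], [7] and [10]. Applied to the first $K$ eigenvectors, [10] gives our main inequality for $2K$ well-chosen nodes, with both terms on the right multiplied by $O(\sqrt K)$.

Several of our tools are borrowed. Differentiating entropies along bridges is familiar from entropic interpolation [12]. Approximating a mixture by a random sub-mixture is Wyner's soft covering idea [13]. Markov's polynomial inequality is used along the heat flow of the hypercube in [14]. The efficient decoder uses the median-of-means device. Theorem 4.1 follows a volume argument of Carl and Triebel [15]. Theorem 4.2(ii) uses a high-dimensional effect related to the one in [16].

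### 1.2. Notations and definitions

The letters $C,c$ denote positive absolute constants, and logarithms are natural. The $i$-th standard basis vector is $\delta_i$. The operator norm of a matrix $A$ on $\ell^q$ is $\|A\|_{q\to q}$. Absolute values, square roots and inequalities of vectors and matrices are entrywise.

The graph is undirected and connected, with $n\ge2$ nodes and weights $W_{ij}\ge0$. Its combinatorial Laplacian $L$ is given by $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$, and we write
$$\mathcal E(x):=x^\top Lx=\sum_{\{i,j\}}W_{ij}(x_i-x_j)^2 .$$
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We fix an orthonormal eigenbasis and collect its first $k$ vectors in $U_k$.

**Definition 1.1.** A signal is *$k$-bandlimited* if it belongs to $\mathrm{span}(U_k)$.

For $t>0$, the heat kernel $H_t:=e^{-tL}$ is symmetric, has positive entries, and has unit row sums. It is therefore a contraction on every $\ell^q$. So is $(I+\tau L)^{-1}$ for $\tau>0$, being an average of heat kernels. We often use
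$$x-H_tx=\int_0^tH_sLx\,ds,\qquad\text{hence}\qquad\|x-H_tx\|_q\le t\|Lx\|_q. \tag{1}$$

### 1.3. Outline

Section 2 states the sampling theorems, Section 3 describes the decoders, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

## 2. Sampling in the uniform norm

### 2.1. The sampling procedure

Fix an order $1\le K<n$ and a probability vector $p$ with positive entries. As in [1], draw nodes $\omega_1,\dots,\omega_m$ independently from $p$. Set
$$Mx:=(x_{\omega_1},\dots,x_{\omega_m})^\top,\qquad w_r:=\frac1{m\,p_{\omega_r}},\qquad Q:=\sum_{r=1}^mw_r\,\delta_{\omega_r}\delta_{\omega_r}^\top .$$
The squared local coherence and the squared graph weighted coherence are
$$\kappa_j:=\|U_K^\top\delta_j\|_2^2,\qquad \nu^2:=\max_j\,\kappa_j/p_j .$$
One always has $\nu^2\ge K$, with equality for $p^*_j:=\kappa_j/K$. We recall the Euclidean result.

**Theorem 2.1** ([1, Theorem 2.2]). *Let $\delta,\epsilon\in(0,1)$. If $m\ge3\delta^{-2}\nu^2\log(2K/\epsilon)$, then $\|U_K^\top QU_K-I\|_{2\to2}\le\delta$ with probability at least $1-\epsilon$.*

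### 2.2. The samples control every node

Our main theorem holds under essentially the same condition on $m$.

**Theorem 2.2** (Uniform sampling inequality). *Let $\delta,\epsilon\in(0,1)$. With probability at least $1-\epsilon$,*
$$(1-\delta)\|x\|_\infty\le\|Mx\|_\infty+\frac{C\log n}{\delta\,\lambda_{K+1}}\,\|Lx\|_\infty \tag{2}$$
*for all $x\in\mathbb R^n$, provided that*
$$m\ge \frac{C}{\delta^{2}}\,\nu^2\log\Big(\frac{2K}{\delta\epsilon}\Big).$$

*Proof.* See Appendix A.

Three comments are in order.

- One draw serves all signals, bandlimited or not. The weights $w_r$ do not appear in (2), so a node drawn with small probability does not amplify errors.
- With $p=p^*$ and fixed $\delta,\epsilon$, one needs $O(K\log K)$ samples. This order is necessary for independent draws. If $K$ equal communities are joined by very weak edges, each must be sampled, which is a coupon collector problem.
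- A suitable $p$ can be found without eigenvectors or a gap. Let $K$ and $K'$ count the eigenvalues in $[0,\lambda]$ and $[0,2\lambda]$. Take a filter $g$ that satisfies, on the spectrum, $|g|\le2$ everywhere, $g\ge1$ up to $\lambda$, and $|g|\le n^{-1/2}$ beyond $2\lambda$. Filtering $O(\log n)$ Gaussian signals estimates every $\|g(L)\delta_j\|_2^2$ within a factor $1\pm\frac12$ with high probability [1, Appendix C]. Normalising these estimates gives $\nu^2\le3\operatorname{tr}g(L)^2\le12K'+3$.

### 2.3. Bandlimited signals are embedded in $\ell^q$ for all $q\ge2$

A $k$-bandlimited signal satisfies $\|Lx\|_2\le\lambda_k\|x\|_2$. In the other norms, this bound holds up to one logarithm.

**Theorem 2.3** (Bernstein inequality). *For all $x\in\mathrm{span}(U_k)$ and $1\le q\le\infty$,*
$$\|Lx\|_q\le42\,\lambda_k\log n\;\|x\|_q .$$

*Proof.* See Appendix A.

For $y\in\mathbb R^m$, let $\|y\|_{q,w}:=(\sum_rw_r|y_r|^q)^{1/q}$, with $\|y\|_{\infty,w}:=\|y\|_\infty$.

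**Theorem 2.4.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\epsilon\in(0,1)$ and suppose that*
$$\lambda_{K+1}\ge C_\delta\,\lambda_k\log^2n. \tag{3}$$
*With probability at least $1-\epsilon$, the inequalities*
$$(1-\delta)\|x\|_q\le\|Mx\|_{q,w}\le(1+\delta)\|x\|_q$$
*hold for all $x\in\mathrm{span}(U_k)$ and*

*(i) for $q=\infty$, provided that $m\ge C_\delta\,\nu^2\log(2K/\epsilon)$;*

*(ii) for all $q\in[2,\infty]$ at once, provided that $m\ge C_\delta\,\nu^2\log(2n/\epsilon)$.*

*Proof.* See Appendix A.

Condition (3) tells us how to choose $K$; it does not ask for a gap between consecutive eigenvalues. For example, if $\lambda_j\asymp (j/n)^{\alpha}$ for $j\ge2$, then $K=O(k\log^{2/\alpha}n)$ suffices. For $k$ sufficiently well separated communities, one can take $K=k$.

### 2.4. Links between random walks and the local coherence

Both sampling theorems follow from one estimate: the samples reproduce each row of the heat kernel in total variation. For $t>0$, define
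$$\bar H:=\frac1t\int_t^{2t}H_s\,ds,\qquad \hat H:=\frac1t\int_t^{2t}H_s\,Q\,H_{3t-s}\,ds .$$
The matrix $\hat H$ is symmetric and nonnegative, with mean $H_{3t}$. It describes a walk that must be at a sampled node at a random intermediate time.

Let $\mathrm{Ent}(f):=-\sum_jf_j\log f_j$, and put
$$h(t):=\max_{i,j}\big[\mathrm{Ent}(H_{2t}\delta_i)-\mathrm{Ent}(H_t\delta_j)\big]\le\log n .$$

**Theorem 2.5.** *For every node $i$ and every $t>0$,*
$$\mathbb E\,\big\|(\hat H-H_{3t})\delta_i\big\|_1\le\frac{4\,h(t)}{t\,\lambda_{K+1}}+\frac{2\nu}{\sqrt m}.$$

*Proof.* See Appendix A.

The proof has two ingredients. If the square root of a probability vector has energy well below $\lambda_{K+1}$, then most of its mass lies where it is at most $4\kappa_j$. The intermediate distributions of a walk with fixed endpoints have this property on average, because their energy is bounded by the derivative of an entropy.

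The quantity $h(t)$ acts as a dimension. On a cycle of length $N$, the heat kernel has entropy $\log\min(N,\sqrt{1+t})+O(1)$. Hence $h(t)\le Cd$ on a periodic grid of dimension $d$, whatever its size.

## 3. Signal recovery

We observe $y=Mx+\eta$, where both the signal $x\in\mathbb R^n$ and the noise $\eta\in\mathbb R^m$ are arbitrary.

### 3.1. Standard decoders

The two decoders of [1] have counterparts in the uniform norm, and both are linear programs. The first uses a basis of $\mathrm{span}(U_k)$:
$$\min_{z\in\mathrm{span}(U_k)}\|Mz-y\|_\infty. \tag{4}$$
The second uses only $L$, an integer $l\ge1$, and a noise level $\sigma\ge\|\eta\|_\infty$:
$$\min_{z\in\mathbb R^n}\|L^lz\|_\infty\quad\text{subject to}\quad\|Mz-y\|_\infty\le\sigma. \tag{5}$$

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $m\ge C\nu^2\log(2K/\epsilon)$. With probability at least $1-\epsilon$, the following holds for all $x$ and $\eta$.*

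*(i) If $\lambda_{K+1}\ge C\lambda_k\log^2n$, every solution $x^*$ of (4) satisfies*
$$\|x^*-x\|_\infty\le9\min_{z\in\mathrm{span}(U_k)}\|x-z\|_\infty+8\|\eta\|_\infty .$$

*(ii) For all $l\ge1$ and $\sigma\ge\|\eta\|_\infty$, every solution $x^*$ of (5) satisfies*
$$\|x^*-x\|_\infty\le\Big(\frac{C\,l\log n}{\lambda_{K+1}}\Big)^l\|L^lx\|_\infty+8\sigma .$$

*Proof.* See Appendix B.

In (i), noiseless bandlimited signals are recovered exactly. The constant 9 takes the place of the factor $\sqrt k$ that is unavoidable for general subspaces with $O(k)$ points.

### 3.2. Efficient decoder

Linear programs are expensive on large graphs. The next decoder uses only two low-pass filters, $\bar H$ and $(I+48tL)^{-1}$. The frequency response of $\bar H$ is $(e^{-t\lambda}-e^{-2t\lambda})/(t\lambda)$. Both filters can be approximated by polynomials in $L$, as in [1]; we analyse the exact ones.

**Algorithm 1.** The input is a time $t$, a number of iterations $J$, and $m=Bm_0$ samples split into $B$ batches of size $m_0$. Start from $z=0$ and repeat the following steps $J$ times.

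1. For each batch $b$, filter the reweighted residual:
$$u^b:=\bar H\sum_{r\in b}\frac{y_r-z_{\omega_r}}{m_0\,p_{\omega_r}}\,\delta_{\omega_r}.$$
2. At each node $i$, let $u_i$ be a median of $u_i^1,\dots,u_i^B$.
3. Replace $z$ by $(I+48tL)^{-1}(z+u)$.

**Theorem 3.2.** *Let $\epsilon\in(0,1)$, $m_0\ge4096\,\nu^2$ and $B\ge8\log(n/\epsilon)$. Suppose that $t\lambda_{K+1}\ge128\,h(t)$. With probability at least $1-\epsilon$, for all $x$, $\eta$ and $J$, the output of Algorithm 1 satisfies*
$$\|z-x\|_\infty\le2^{-J}\|x\|_\infty+96\,t\,\|Lx\|_\infty+\tfrac52\|\eta\|_\infty .$$

*Proof.* See Appendix B.

The choice $t=128\log n/\lambda_{K+1}$ is always admissible. It gives the accuracy of (5) with $l=1$, at the cost of $B+1$ filterings per iteration. On a periodic grid of dimension $d$, one can take $t=Cd/\lambda_{K+1}$.

## 4. Optimality

We first compare node samples with arbitrary linear measurements, such as graph Fourier coefficients.

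**Theorem 4.1.** *Consider any graph, integers $l\ge1$ and $1\le m\le n/2$, and any matrix $\Phi\in\mathbb R^{m\times n}$. There is $x\ne0$ with $\Phi x=0$ and*
$$\|x\|_\infty\ge\tfrac1{40}\,(8\lambda_{2m})^{-l}\,\|L^lx\|_\infty .$$

*Proof.* See Appendix C.

No decoder can distinguish $x$ from $-x$. On the class $\{\|L^lx\|_\infty\le1\}$, every method using $m$ linear measurements therefore has worst-case error at least $(c/\lambda_{2m})^l$. By Theorem 3.1, $m$ nodes drawn from $p^*$ achieve $(Cl\log n/\lambda_{K+1})^l$ with $K$ of order $m/\log m$.

We next examine the logarithms in (2) and (3). The following bounds apply to every set of nodes, random or not.

**Theorem 4.2.** *(i) There are arbitrarily large 3-regular graphs with the following property. For every nonempty set $\Omega$ of at most $\sqrt n$ nodes, some $x\neq0$ vanishes on $\Omega$ and satisfies*
$$\|x\|_\infty\ge c\,\frac{\log n}{\lambda_2}\,\|Lx\|_\infty .$$

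*(ii) For every $A\ge1$, there are arbitrarily large periodic grids and orders $k\le K<n$ with*
$$\lambda_{K+1}\ge\frac c{A^2}\Big(\frac{\log n}{\log\log n}\Big)^2\lambda_k$$
*and with the following property. If $\|x\|_\infty\le A\max_{i\in\Omega}|x_i|$ for all $x\in\mathrm{span}(U_k)$, then $|\Omega|\ge K\,n^{c/\log\log n}$.*

*Proof.* See Appendix C.

Thus the factor $\log n$ in (2) is optimal, and the factor $\log^2n$ in (3) is optimal up to $(\log\log n)^2$.

## 5. Conclusion and perspectives

Sampling according to the local coherence was designed to control a Euclidean error. We have shown that it also controls the error at each node, on every graph, and that it competes with arbitrary linear measurements. The reason is the positivity of the heat kernel, which has no counterpart for general subspaces.

Some questions remain open. We have not closed the $(\log\log n)^2$ gap in (3), and Theorem 2.4 does not cover $q<2$. We do not know whether a dependent design achieves (2) with $O(K)$ nodes. We have treated only the combinatorial Laplacian. Finally, our constants are not optimised, and the decoders have not been tested numerically.

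## Appendix A - Proof of the theorems in Section 2

Write $\Pi:=U_KU_K^\top$ and $\lambda:=\lambda_{K+1}$. We begin with Theorem 2.5, which needs two lemmas.

**Lemma A.1.** *Every nonnegative vector $\beta$ satisfies*
$$\sum_j\big(\beta_j-4\kappa_j\|\beta\|_1\big)_+\le\frac4\lambda\,\mathcal E(\sqrt\beta).$$

*Proof.* Let $f=\sqrt\beta$. By the Cauchy–Schwarz inequality, $|(\Pi f)_j|^2\le\kappa_j\|\beta\|_1$. If $\beta_j>4\kappa_j\|\beta\|_1$, then $|(\Pi f)_j|<f_j/2$, so $\beta_j\le4(f-\Pi f)_j^2$. Sum over these $j$ and use $\|f-\Pi f\|_2^2\le\mathcal E(f)/\lambda$. ∎

**Lemma A.2.** *Fix a node $i$. For $s\in[t,2t]$ and a node $v$, define the vector $\beta^{s,v}$ by $\beta^{s,v}_j:=(H_s)_{ij}(H_{3t-s})_{jv}$. Then*
$$\int_t^{2t}\sum_v\mathcal E\big(\sqrt{\beta^{s,v}}\big)\,ds\le\frac{h(t)}2 .$$

*Proof.* Put $f=H_s\delta_i$ and $g^v=H_{3t-s}\delta_v$. Denoting derivatives in $s$ by a dot, we have
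$$\dot f=-Lf,\qquad\dot g^v=Lg^v,\qquad\sum_jf_j=1,\qquad\sum_vg^v=\mathbf 1 .$$
For a node $v$ and an edge $\{j,j'\}$, set $a=f_jg^v_{j'}$ and $b=f_{j'}g^v_j$. Expanding the squares gives
$$\Big(\sqrt{f_jg^v_j}-\sqrt{f_{j'}g^v_{j'}}\Big)^2=(f_j-f_{j'})(g^v_j-g^v_{j'})+(\sqrt a-\sqrt b)^2 .$$
The first term on the right vanishes when summed over $v$. The second is at most $\frac14(b-a)\log(b/a)$, by the Cauchy–Schwarz inequality applied to $\int_a^bu^{-1/2}du$. Hence
$$\sum_v\mathcal E\big(\sqrt{\beta^{s,v}}\big)\le\frac14\sum_v\sum_{\{j,j'\}}W_{jj'}\,(b-a)\log\frac ba. \tag{6}$$

Now consider
$$\Psi(s):=\sum_{v,j}f_jg^v_j\log\frac{g^v_j}{f_j}=\mathrm{Ent}(H_s\delta_i)-\sum_j(H_s)_{ij}\,\mathrm{Ent}(H_{3t-s}\delta_j).$$
Differentiating the logarithm contributes $\sum_{v,j}(f_j\dot g^v_j-\dot f_jg^v_j)=0$. Moreover,
$$\frac d{ds}(f_jg_j^v)=\sum_{j'}W_{jj'}\big(f_{j'}g^v_j-f_jg^v_{j'}\big).$$
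Grouping the two orientations of each edge, we find
$$\dot\Psi(s)=\sum_v\sum_{\{j,j'\}}W_{jj'}\,(b-a)\log\frac ba .$$
By (6), the integral in the lemma is at most $(\Psi(2t)-\Psi(t))/4$. Finally, $\Psi(2t)\le h(t)$ and $-\Psi(t)\le h(t)$ by the definition of $h$. ∎

*Proof of Theorem 2.5.* Fix $i$ and put $\pi_v:=(H_{3t})_{iv}$, so that $\|\beta^{s,v}\|_1=\pi_v$ for all $s$. Define
$$G_{jv}:=\frac1t\int_t^{2t}\beta_j^{s,v}\,ds,\qquad\tilde G_{jv}:=\min(G_{jv},\,4\kappa_j\pi_v).$$
Then $\sum_jG_{jv}=\pi_v$ and $\hat H_{iv}=\sum_rw_rG_{\omega_rv}$. The convexity of the positive part and the two lemmas give
$$\gamma:=\sum_{j,v}(G_{jv}-\tilde G_{jv})\le\frac1t\int_t^{2t}\sum_{j,v}\big(\beta^{s,v}_j-4\kappa_j\pi_v\big)_+\,ds\le\frac{2h(t)}{t\lambda}.$$

Let $X_v:=\sum_rw_r\tilde G_{\omega_rv}$. We have $X_v\le\hat H_{iv}$ and $\mathbb EX_v\le\pi_v$, and
$$\mathbb E\sum_v(\hat H_{iv}-X_v)=\sum_v(\pi_v-\mathbb EX_v)=\gamma .$$
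Each $X_v$ is an average of $m$ independent variables with values in $[0,4\nu^2\pi_v]$ and mean at most $\pi_v$. Its variance is therefore at most $4\nu^2\pi_v^2/m$. Since $\sum_v\pi_v=1$,
$$\mathbb E\sum_v|X_v-\mathbb EX_v|\le2\nu/\sqrt m .$$
The triangle inequality yields $\mathbb E\sum_v|\hat H_{iv}-\pi_v|\le2\gamma+2\nu/\sqrt m$. ∎

We say that a list of samples is *$\theta$-accurate at $i$* if $\|(\hat H-H_{3t})\delta_i\|_1\le\theta$. For a batch within a longer list, $w_r$ and $\hat H$ are computed from that batch alone.

**Lemma A.3.** *Suppose that the samples are $\theta$-accurate at $i$, with $\theta\le1/2$. The nonnegative numbers $a_r:=w_r\bar H_{i\omega_r}$ have sum at most $1+\theta$, and for all $x$,*
$$\Big|x_i-\sum_ra_rx_{\omega_r}\Big|\le\theta\|x\|_\infty+6t\|Lx\|_\infty. \tag{7}$$
*In particular,*
$$|x_i|\le\|Mx\|_\infty+2\theta\|x\|_\infty+6t\|Lx\|_\infty. \tag{8}$$

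*Proof.* By definition,
$$(\hat Hx)_i=\sum_r\frac{w_r}t\int_t^{2t}(H_s)_{i\omega_r}(H_{3t-s}x)_{\omega_r}\,ds .$$
Taking $x=\mathbf 1$ gives $\sum_ra_r=(\hat H\mathbf 1)_i\le1+\theta$. For general $x$, (1) gives
$$\Big|(\hat Hx)_i-\sum_ra_rx_{\omega_r}\Big|\le\sum_ra_r\,\rho_{\omega_r},\qquad\rho:=\int_0^{2t}|H_sLx|\,ds. \tag{9}$$
The right side is at most $3t\|Lx\|_\infty$. We also have $|((\hat H-H_{3t})x)_i|\le\theta\|x\|_\infty$ and $|(H_{3t}x-x)_i|\le3t\|Lx\|_\infty$. Adding these bounds proves (7), and (8) follows. ∎

*Proof of Theorem 2.2.* Set
$$\theta=\delta/6,\qquad t=\frac{16\log n}{\theta\lambda},\qquad m_0=\lceil64\nu^2/\theta^2\rceil .$$
By Theorem 2.5 and Markov's inequality, a batch of $m_0$ samples is $\theta$-accurate at a given node with probability at least $1/2$. One accurate batch is enough for (8). This proves the following fact.

$(*)$ *For a fixed set $S$ of nodes, a sample containing $B$ batches satisfies (8) for all $i\in S$ and all $x$, except with probability at most $|S|2^{-B}$.*

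Taking all nodes as $S$ would cost a factor $\log n$ in $m$. We avoid it by reducing $S$ twice.

For the first reduction, note that
$$\|(I-\Pi)H_t\delta_i\|_1\le\sqrt n\,e^{-t\lambda}\le\theta/2 .$$
The vectors $\Pi H_t\delta_i$ thus lie in the $\ell^1$ ball of radius 2 of a $K$-dimensional space. Let $S_0$ index a maximal $\theta$-separated family among them. By comparing volumes, $|S_0|\le(5/\theta)^K$. Every node $i$ has some $i'\in S_0$ with $\|H_t\delta_i-H_t\delta_{i'}\|_1\le2\theta$. By (1), for all $x$,
$$\|x\|_\infty\le\max_{i\in S_0}|x_i|+2\theta\|x\|_\infty+2t\|Lx\|_\infty. \tag{10}$$

For the second reduction, apply $(*)$ to $S_0$ with an auxiliary sample from $p^*$, for which $\nu^2=K$. With $\lfloor K\log_2(5/\theta)\rfloor+1$ batches, the failure probability is less than 1. So there is a deterministic set $S_1$ of at most $65K^2/\theta^3$ nodes such that, for all $x$,
$$\max_{i\in S_0}|x_i|\le\max_{i\in S_1}|x_i|+2\theta\|x\|_\infty+6t\|Lx\|_\infty. \tag{11}$$

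Finally, apply $(*)$ to $S_1$ with the actual sample. The condition on $m$ provides at least $\log_2(|S_1|/\epsilon)$ batches. With probability at least $1-\epsilon$, we may then combine (8), (10) and (11):
$$\|x\|_\infty\le\|Mx\|_\infty+6\theta\|x\|_\infty+14t\|Lx\|_\infty .$$
This is (2). ∎

Theorem 2.3 follows from an inequality of Landau–Kolmogorov type. We use the Markov brothers' inequality: a polynomial $\psi$ of degree at most $l$ satisfies $|\psi'(0)|\le(2l^2/T)\max_{[0,T]}|\psi|$.

**Lemma A.4.** *For all $x$, all $T>0$, all integers $l\ge2$ and all $q\in[1,\infty]$,*
$$\|Lx\|_q\le\frac{2l^2}T\Big(\|x\|_q+\Big(\frac{eT}l\Big)^l\|L^lx\|_q\Big).$$

*Proof.* Choose $z$ of dual norm 1 with $z^\top Lx=\|Lx\|_q$, and let $\varphi(s)=z^\top H_sx$. For $s\ge0$, we have $|\varphi(s)|\le\|x\|_q$ and $|\varphi^{(l)}(s)|\le\|L^lx\|_q$. Let $\psi$ be the Taylor polynomial of $\varphi$ at 0 of degree $l-1$. Then $|\psi'(0)|=\|Lx\|_q$, and $|\psi|\le\|x\|_q+T^l\|L^lx\|_q/l!$ on $[0,T]$. Apply the Markov brothers' inequality and $l!\ge(l/e)^l$. ∎

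*Proof of Theorem 2.3.* The case $k=1$ is trivial. Otherwise, comparison with the Euclidean norm gives $\|L^lx\|_q\le\sqrt n\,\lambda_k^l\|x\|_q$. Take $l=\lceil2\log n\rceil$, which lies in $[2,3\log n]$, and $T=l/(e^{5/4}\lambda_k)$. Since $\sqrt n\,e^{-l/4}\le1$, Lemma A.4 gives
$$\|Lx\|_q\le4e^{5/4}\,l\,\lambda_k\|x\|_q\le42\,\lambda_k\log n\,\|x\|_q .\qquad∎$$

*Proof of Theorem 2.4.* Part (i) follows from Theorem 2.2, applied with $\delta/2$, and Theorem 2.3.

For (ii), let $\theta\le1/10$ be a small number depending only on $\delta$. Set
$$t=\frac{8\log n}{\theta^2\lambda},\qquad m_0=\lceil16\nu^2/\theta^4\rceil .$$
Then $4ne^{-t\lambda}\le\theta$. For $C_\delta$ large enough, (3) and Theorem 2.3 give
$$t\|Lx\|_q\le\theta\|x\|_q\quad\text{for all }x\in\mathrm{span}(U_k)\text{ and all }q. \tag{12}$$

*The good event.* Split the samples into batches of sizes $m_b\in[m_0,2m_0]$, and give batch $b$ the weight $\alpha_b=m_b/m$. Then $\hat H=\sum_b\alpha_b\hat H_b$. By Theorem 2.5, a batch fails to be $\theta$-accurate at a given node with probability at most $\theta$. By Hoeffding's inequality, the inaccurate batches have total weight at most $2\theta$ at every node, except with probability $ne^{-\theta^2m/m_0}$. We assume this event, together with the conclusion of Theorem 2.1 with $\theta$ in place of $\delta$. Both hold simultaneously with probability at least $1-\epsilon$.

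Since $\mathbf 1\in\mathrm{span}(U_K)$, we have $\|Q\|_{2\to2}\le\mathbf 1^\top Q\mathbf 1\le2n$. For $s\ge t$, we have $\|H_s(I-\Pi)\|_{2\to2}\le e^{-t\lambda}$. Writing $H_s=H_s\Pi+H_s(I-\Pi)$ therefore gives
$$\|\hat H-H_{3t}\|_{2\to2}\le\theta+4ne^{-t\lambda}\le2\theta \tag{13}$$
and, for all $z$,
$$\|MH_tz\|_{2,w}\le\big(\sqrt{1+\theta}+\sqrt{2n}\,e^{-t\lambda}\big)\|z\|_2\le(1+\theta)\|z\|_2 .$$

*Upper bound.* Clearly $\|MH_tz\|_\infty\le\|z\|_\infty$. By the Riesz–Thorin theorem, $\|MH_tz\|_{q,w}\le(1+\theta)\|z\|_q$ for all $q\ge2$. For $x\in\mathrm{span}(U_k)$, take $z=e^{tL}x$ and use (12) in the exponential series:
$$\|Mx\|_{q,w}\le(1+\theta)e^\theta\|x\|_q\le2\|x\|_q. \tag{14}$$

*Lower bound.* Let $Z$ be the matrix whose $i$-th row is that of $\sum\alpha_b\hat H_b$, the sum running over the batches accurate at $i$. Then
$$0\le Z\le\hat H,\qquad\|Z-H_{3t}\|_{\infty\to\infty}\le3\theta .$$
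The matrix $Y:=(H_{3t}-Z)_+$ has row sums at most $3\theta$ and column sums at most 1. Hence $\|Y\|_{2\to2}\le\sqrt{3\theta}$. Moreover,
$$0\le\hat H-Z\le(\hat H-H_{3t})+Y .$$
The spectral norm is monotone on nonnegative matrices, so (13) gives $\|Z-H_{3t}\|_{2\to2}\le4\theta+\sqrt{3\theta}\le3\sqrt\theta$. By interpolation,
$$\|Z-H_{3t}\|_{q\to q}\le3\sqrt\theta\quad\text{for all }q\ge2. \tag{15}$$

Define $\Gamma\in\mathbb R^{n\times m}$ by $\Gamma_{ir}=\bar H_{i\omega_r}/(mp_{\omega_r})$ if the batch of $r$ is accurate at $i$, and $\Gamma_{ir}=0$ otherwise. Its row sums are at most $1+\theta$, by Lemma A.3. Its $r$-th column sum is at most $1/(mp_{\omega_r})$. Jensen's inequality thus gives $\|\Gamma y\|_q\le(1+\theta)\|y\|_{q,w}$.

Let $x\in\mathrm{span}(U_k)$. Summing (9) over the accurate batches, with weights $\alpha_b$, gives $|Zx-\Gamma Mx|\le\Gamma M\rho$. Each $H_sLx$ is $k$-bandlimited, so (14) and (12) yield
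$$\|M\rho\|_{q,w}\le\int_0^{2t}\|MH_sLx\|_{q,w}\,ds\le4\theta\|x\|_q .$$
Now write
$$x=(x-H_{3t}x)+(H_{3t}-Z)x+(Zx-\Gamma Mx)+\Gamma Mx .$$
Using (1), (12) and (15), we obtain
$$\|x\|_q\le\big(3\theta+3\sqrt\theta+4\theta(1+\theta)\big)\|x\|_q+(1+\theta)\|Mx\|_{q,w}.$$
This bound and (14) prove (ii) when $\theta=c\delta^2$. ∎

## Appendix B - Proof of the theorems in Section 3

*Proof of Theorem 3.1.* Theorem 2.2 with $\delta=1/2$ gives, for all $v\in\mathbb R^n$,
$$\|v\|_\infty\le2\|Mv\|_\infty+\tau\|Lv\|_\infty,\qquad\tau=C\log n/\lambda_{K+1}. \tag{16}$$

(i) By Theorem 2.3, $\tau\|Lv\|_\infty\le\|v\|_\infty/2$ on $\mathrm{span}(U_k)$. So $\|v\|_\infty\le4\|Mv\|_\infty$ on this space. For any $z\in\mathrm{span}(U_k)$, the optimality of $x^*$ gives
$$\|x^*-z\|_\infty\le8\|Mz-y\|_\infty\le8\|z-x\|_\infty+8\|\eta\|_\infty .$$
The triangle inequality concludes.

(ii) For $l\ge2$, insert Lemma A.4 with $T=4l^2\tau$ into (16). This gives
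$$\|v\|_\infty\le4\|Mv\|_\infty+(4el\tau)^l\|L^lv\|_\infty ,$$
which also holds for $l=1$ by (16). Apply it to $v=x^*-x$. Since $x$ is feasible in (5), we have $\|Mv\|_\infty\le2\sigma$ and $\|L^lv\|_\infty\le2\|L^lx\|_\infty$. ∎

*Proof of Theorem 3.2.* For each batch, the bound in Theorem 2.5 is at most $1/16$. A batch is therefore $\frac14$-accurate at a given node with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches are accurate at every node, except with probability $ne^{-B/8}\le\epsilon$. We assume this event.

Let $v=x-z$ be the error before an iteration. The residuals in Step 1 are the entries of $Mv+\eta$. At each node, Lemma A.3 applies to more than half of the batches, so its bound passes to the median:
$$\|v-u\|_\infty\le\tfrac14\|v\|_\infty+6t\|Lv\|_\infty+\tfrac54\|\eta\|_\infty\le\tfrac12\mathcal N(v)+\tfrac54\|\eta\|_\infty ,$$
where $\mathcal N(v):=\max(\|v\|_\infty,\,24t\|Lv\|_\infty)$.

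Let $R=(I+48tL)^{-1}$. Since $48tLR=I-R$, we have $\mathcal N(Rf)\le\|f\|_\infty$ for every $f$. The error after the iteration is
$$v'=x-R(z+u)=R(48tLx+v-u).$$
Consequently,
$$\mathcal N(v')\le\tfrac12\mathcal N(v)+48t\|Lx\|_\infty+\tfrac54\|\eta\|_\infty .$$
After $J$ iterations, the $\mathcal N$-norm of the error is at most
$$2^{-J}\mathcal N(x)+(1-2^{-J})\big(96t\|Lx\|_\infty+\tfrac52\|\eta\|_\infty\big).$$
The bound $\mathcal N(x)\le\|x\|_\infty+24t\|Lx\|_\infty$ finishes the proof. ∎

## Appendix C - Proof of the theorems in Section 4

*Proof of Theorem 4.1.* Let $\gamma=\frac1{40}(8\lambda_{2m})^{-l}$. Suppose, for contradiction, that $\|x\|_\infty\le\gamma\|L^lx\|_\infty$ on $\ker\Phi$. Apply the Hahn–Banach theorem to each coordinate. We get a matrix $E$ that acts as the identity on $\ker\Phi$ and satisfies $\|Ex\|_\infty\le\gamma\|L^lx\|_\infty$ for all $x$. In particular, $I-E$ has rank at most $m$.

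Let $R=(I+L/\lambda_{2m})^{-1}$. Since $\|LR\|_{\infty\to\infty}\le2\lambda_{2m}$,
$$\|ER^l\|_{\infty\to\infty}\le\gamma(2\lambda_{2m})^l=4^{-l}/40=:\theta .$$
The matrix $(I-E)R^l$ maps the cube $[-1,1]^n$ into an $\ell^\infty$ ball of radius $1+\theta$ in a space of dimension at most $m$. That ball is covered by at most $(3+2/\theta)^m$ balls of radius $\theta$. So $R^l[-1,1]^n$ is covered by as many balls of radius $2\theta$.

Let $\mathcal B=[-1,1]^n\cap\mathrm{span}(U_{2m})$. After moving the centres into $R^l\mathcal B$, we see that $R^l\mathcal B$ is covered by at most $(3+2/\theta)^m$ translates of $4\theta\mathcal B$. The eigenvalues of $R^l$ on $\mathrm{span}(U_{2m})$ are at least $2^{-l}$. Comparing $2m$-dimensional volumes and taking $m$-th roots gives
$$4^{-l}\le(3+2/\theta)(4\theta)^2=\theta(32+48\theta)<40\theta=4^{-l},$$
a contradiction. ∎

*Proof of Theorem 4.2.* (i) There are arbitrarily large 3-regular graphs with $\lambda_2\ge c$ [17]. Let $x_i$ be the graph distance from $i$ to $\Omega$. Then $\|Lx\|_\infty\le3$. A ball of radius $r$ has at most $3\cdot2^r$ nodes, so $\|x\|_\infty\ge\log_2(\sqrt n/3)$. The claim follows.

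(ii) Let $d$ be large in terms of $A$, and let $N=d^2$. Consider the grid $(\mathbb Z/N\mathbb Z)^d$ with unit weights. Here $n=d^{2d}$, so $d\ge\log n/(2\log\log n)$. The exponential with frequency $\zeta\in\frac{2\pi}N\mathbb Z^d$ is an eigenvector with eigenvalue $\sum_a4\sin^2(\zeta_a/2)\le\|\zeta\|_2^2$.

Put $\varsigma=4A/\sqrt d$. Let $k$ and $K$ count the eigenvalues in $[0,\varsigma^2]$ and $[0,d/200]$. Then $k\le K<n$, and
$$\lambda_{K+1}\ge\frac{d^2}{3200A^2}\,\lambda_k .$$
It suffices to prove that $|\Omega|\ge2^dK$.

*A peaked bandlimited signal.* With $\operatorname{sinc}r=\sin r/r$, define on $\mathbb R^d$
$$F(u)=\operatorname{sinc}\Big(\frac{\varsigma\|u\|_2}2\Big)\operatorname{sinc}\Big(\frac{\varsigma\|u\|_2}{4d}\Big)^{2d}.$$
Since sinc is even, $F$ extends to an entire function on $\mathbb C^d$. The bounds $|\operatorname{sinc}r|\le e^{|\operatorname{Im}r|}$ and $|\operatorname{Im}(\sum_az_a^2)^{1/2}|\le\|\operatorname{Im}z\|_2$ give $|F(z)|\le e^{\varsigma\|\operatorname{Im}z\|_2}$. By the Paley–Wiener–Schwartz theorem [18, Theorem 7.3.1], an entire function with this bound has its Fourier transform supported in the ball of radius $\varsigma$.

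The function $F$ decays like $\|u\|_2^{-2d-1}$. Its periodisation $x_u:=\sum_{v\in\mathbb Z^d}F(u+Nv)$ is therefore a trigonometric polynomial with frequencies in that ball. On the grid, $x$ and all its translates are $k$-bandlimited.

Take $u\in[-N/2,N/2]^d$. There are at most $(3j)^d$ vectors $v$ with $\|v\|_\infty=j\ge1$, and each satisfies $\|u+Nv\|_2\ge Nj/2$. Hence, as $d\to\infty$,
$$|x_u-F(u)|\le\sum_{j\ge1}(3j)^d\Big(\frac{8d}{\varsigma Nj}\Big)^{2d}\le\Big(\frac{12}d\Big)^d\sum_{j\ge1}j^{-d}=o(1).$$
Thus $x_0=1+o(1)$, while $|x_u|\le\frac1{2A}+o(1)$ whenever $\|u\|_2\ge\sqrt d$.

*Counting.* Apply the hypothesis on $\Omega$ to the translates of $x$. It shows that $\Omega$ meets the Euclidean ball of radius $\sqrt d$ around every node. Such a ball has at most $\sum_{u\in\mathbb Z^d}e^{d-\|u\|_2^2}\le5^d$ nodes, so $|\Omega|\ge n/5^d$.

On the other hand, $4\sin^2(\pi j/N)\ge16j^2/N^2$ for $|j|\le N/2$. For large $d$, this gives
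$$K\le\sum_{i=1}^ne^{d-200\lambda_i}\le\Big(e\sum_{j\in\mathbb Z}e^{-3200j^2/N^2}\Big)^d\le\Big(e+eN\sqrt{\pi/3200}\Big)^d\le\frac n{10^d}.$$
Therefore $|\Omega|\ge2^dK$. ∎
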